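# The Empirical Content of Instrumented Difference-in-Differences

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what data reveal about the local average treatment effect on the treated ($LATT$) in staggered instrumented difference-in-differences (IDiD) designs with covariates, bounded outcomes and a never-exposed cohort. Raaschou-Pedersen (2026) excludes anticipation only in the mean of the treatment. We show by example that the $LATT$ is then not identified. We derive the sharp identified set and all testable implications, both under this assumption and under the unit-level version that restores identification. For these purposes, panel data and repeated cross-sections are equally informative unless treatment is assumed to be absorbing.

Our main result measures the gap under absorbing treatment. Suppose that each unit is observed in only $k$ periods and that every set of $k$ periods is sampled. Violations of the point-identified model that remain invisible in the population then have size at most $C/k$, however many periods there are. In the partially identified model, under a margin condition, the bounds on the $LATT$ are within $O(1/k)$ of the panel bounds. Examples with $2k+1$ periods show that neither rate can be improved. For panels without covariates, we also give a finite-sample specification test.

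## 1 Introduction

Instrumented difference-in-differences (IDiD) uses the staggered arrival of a policy as an instrument for a treatment. It divides a difference-in-differences (DiD) contrast for the outcome by the same contrast for the treatment. Miyaji (2026) gives conditions under which this ratio is the average effect among the compliers of an exposure cohort. Raaschou-Pedersen (2026), henceforth RP, allows for covariates and constructs doubly robust estimators.

Three features of RP motivate this paper. It weakens no anticipation to a restriction on the mean treatment. It obtains parallel identification results for panel data and repeated cross-sections. It also singles out absorbing treatment as an important special case. We ask how far no anticipation can be weakened, and how far repeated cross-sections can replace a panel. The second answer depends on whether treatment is absorbing.

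**Contributions.** Throughout, outcomes lie in $[0,1]$ and there is a never-exposed cohort. We make three contributions.

First, the identification results of RP (Propositions 1 and 5 there) do not hold under the assumptions as stated. In our example half of each exposed cohort complies and all pre-trends vanish, yet the $LATT$ can be any number in $[-1,1]$. We determine exactly which first stages guarantee identification.

Second, we characterize the identified set and the testable implications. With repeated cross-sections both have closed forms, and without absorbing treatment a panel adds nothing to them. With absorbing treatment, a panel must satisfy a family of optimal stopping inequalities. For binary outcomes and $H$ exposed periods, the point-identified model needs at least $2^{(1-o(1))H^2}$ linear inequalities.

Third, we find the exact order of what is lost under absorbing treatment when units are observed in arbitrary sets of $k$ periods. The largest undetectable violation is of order $1/k$. Under a margin condition, so is the worst-case widening of the bounds on the $LATT$. The upper bounds do not depend on the number of periods and contain no logarithmic factor. They rest on a polynomial approximation of the maximal partial sum of a sequence.

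**Related literature.** First, the paper belongs to the IDiD literature, which also includes de Chaisemartin (2010), Hudson et al. (2017) and Chen et al. (2025). Miyaji (2026) excludes anticipation unit by unit, so our example does not affect that paper. De Chaisemartin and D'Haultfœuille (2018) derive bounds for fuzzy designs under different assumptions, and Fenaroli (2026) studies sensitivity to anticipation in ordinary DiD. We know of no earlier complete description of the implications of staggered IDiD.

Second, it relates to tests of instrument validity (Pearl, 1995; Kitagawa, 2015). Our single-period inequalities use the trimming argument of Horowitz and Manski (1995) and are DiD counterparts of those in Huber and Mellace (2015). The support function method is that of Beresteanu et al. (2011). Measuring a violation by the smallest relaxation that removes it follows Masten and Poirier (2021).

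Third, the main result relates to polynomial approximation. The closest statistical result is the $1/k$ rate of Tian et al. (2017) for learning a mixing distribution from $k$ conditionally i.i.d. binary observations per unit. Our outcome paths have arbitrary dependence, and the relevant functional is a maximum over dates. The link between $k$-wise marginals and polynomial degree is due to Bogdanov et al. (2016). The upper bound combines the square-root-degree approximation of OR (Nisan and Szegedy, 1994) with a recursion of the kind used in quantum divide and conquer (Childs et al., 2022). The lower bound uses a dual polynomial in the style of Špalek (2008).

**Organization of the paper.** Section 2 contains the identification results. Section 3 gives the specification test, and Section 4 concludes. Proofs are in Appendix A, and the approximation lemma is in Appendix B.

**Notation.** We write $\mathbb E$ for expectation, $a^+=\max(a,0)$, $a^-=\max(-a,0)$, and $\mathbf 1$ for a vector of ones. Distances between vectors or sets use the maximum norm. Events may depend on auxiliary independent randomization.

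## 2 Identification

### 2.1 Setup

There are periods $t=1,\dots,T$. A unit has a covariate vector $X$ and an exposure date $E\in\mathcal E\cup\{\infty\}$, where $\mathcal E\subseteq\{2,\dots,T\}$. It has a potential treatment path $D(g)\in\{0,1\}^T$ for each exposure date $g$, and potential outcomes $Y_t(0),Y_t(1)$. Its realized and unexposed variables are
$$D_t=D_t(E),\quad Y_t=Y_t(D_t),\qquad D'_t=D_t(\infty),\quad Y'_t=Y_t(D'_t).$$
This notation builds in staggered exposure, exclusion and no carryover.

Panel data identify the law of $(X,E,D,Y)$. Repeated cross-sections identify the law of $(X,E,D_t,Y_t)$ for each $t$.

### 2.2 The LATT parameter

For $e\in\mathcal E$ and $t\ge e$, the target is
$$LATT(e,t)=\mathbb E[Y_t(1)-Y_t(0)\mid E=e,\ D_t>D'_t].$$
Fix $e$ and suppress it where possible. Let $P_x$ and $\mathbb E_x$ condition on $X=x$ and $E=e$. For every $t$, including $t<e$, define
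$$\pi_t(x)=\mathbb E_x[D_t-D_{e-1}]-\mathbb E[D_t-D_{e-1}\mid X=x,E=\infty].$$
Define $\mu_t(x)$ in the same way with $Y$ in place of $D$, and put $q_t(x)=\mathbb E_xD_t$. A bar over a function of $x$ denotes its average given $E=e$. With never-exposed controls, the estimand of RP in both data settings is
$$\tau_{e,t}=\bar\mu_t/\bar\pi_t.$$
Statements about $LATT(e,t)$ presume $\bar\pi_t>0$.

### 2.3 Identifying assumptions

**Assumption 1 (Support).** All potential outcomes lie in $[0,1]$, and $P(E=g\mid X)>0$ a.s. for each $g\in\mathcal E\cup\{\infty\}$.

**Assumption 2 (Monotonicity).** $D_t(e)\ge D_t(\infty)$ a.s. for all $e\in\mathcal E$ and $t\ge e$.

**Assumption 3 (No anticipation in mean).** $\mathbb E[D_s(e)-D_s(\infty)\mid X,E=e]=0$ for all $e\in\mathcal E$ and $s<e$.

**Assumption 4 (Conditional parallel trends).** For $t\ge2$, neither $\mathbb E[D'_t-D'_{t-1}\mid X,E=g]$ nor $\mathbb E[Y'_t-Y'_{t-1}\mid X,E=g]$ depends on $g$.

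Assumptions 2 and 3 are Assumptions 4 and 5 of RP. Assumption 4 is RP's parallel trends condition for never-exposed controls, and it implies the version for not-yet-exposed controls. We also consider two optional restrictions.

**Assumption 5 (Unit-level no anticipation).** $D_s(e)=D_s(\infty)$ a.s. for all $e\in\mathcal E$ and $s<e$.

**Assumption 6 (Absorbing treatment).** Every potential treatment path is nondecreasing in $t$.

A *model* consists of Assumptions 1–4 and any subset of Assumptions 5 and 6. A *structure* is a joint law of all the variables. An observed law is *compatible* with a model if some structure in the model generates it.

### 2.4 Failure of point identification

**Proposition 1 (Counterexample).** *Let $X$ be constant, and let $\xi,\zeta$ be independent fair coins, independent of $E$. Suppose that*
$$Y_t=\zeta,\qquad D_t=\max(\xi,\ \mathbf 1\{t\ge E\}).$$
*For every $\theta\in[-1,1]$, a structure satisfying Assumptions 1–4 generates these data and has $LATT(e,t)=\theta$ for all $e$ and $t\ge e$. Hence, at every sample size, every estimator has worst-case mean absolute error at least 1.*

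Proof in Appendix A.2.

**Remark 1.** The example satisfies all ten assumptions of RP, and RP's estimand is zero with either control group. The numerator calculation in RP's Appendix A.1 replaces $Y_{e-1}(D_{e-1}(e))$ by $Y_{e-1}(D_{e-1}(\infty))$. Assumption 3 does not justify this step, because it lets some units enter treatment while equally many leave. This can happen when places in a program are rationed and an announcement changes who applies.

The next result shows that little less than Assumption 5 will do. Put $\kappa_s(x)=P_x(D_s\ne D'_s)$ and $\kappa(x)=\min_{1\le s\le T}\kappa_s(x)$.

**Proposition 2 (How far no anticipation can be weakened).** *Fix a law of $X$, $E$ and the potential treatments that is allowed by Assumptions 1–4. Treat it as known, and consider all structures that have this law and satisfy those assumptions.*

*(a) The largest value of $|\tau_{e,t}-LATT(e,t)|$ is $\bar\kappa_{e-1}/\bar\pi_t$.*

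*(b) Every estimator has worst-case mean absolute error at least $\bar\kappa/(2\bar\pi_t)$. Some estimand has error at most $\bar\kappa/\bar\pi_t$.*

Proof in Appendix A.2.

Thus a first stage guarantees identification exactly when, for almost every $x$, there is a period in which exposure changes nobody's treatment.

### 2.5 Sharp identification

#### 2.5.1 Panel data

Given a realized path $d$, let $\mathcal A(d)$ be the set of unexposed paths $d'\in\{0,1\}^T$ that the model allows:

- in every model, $d'_t\le d_t$ for $t\ge e$;
- under Assumption 5, also $d'_s=d_s$ for $s<e$;
- under Assumption 6, $d'$ is also nondecreasing.

Under Assumption 6 we consider only panel laws with nondecreasing $D$. For $\nu,\lambda\in\mathbb R^T$, define
$$c_t=\nu_t(2D_t-1)+\lambda_tY_t+\lambda_t^-,\qquad V_{\nu,\lambda}=\max_{d'\in\mathcal A(D)}\ \sum_{t:\,d'_t\ne D_t}c_t,$$
$$K(x)=\{(u,v)\in\mathbb R^{2T}:\ \nu\cdot u+\lambda\cdot v\le\mathbb E_xV_{\nu,\lambda}\ \text{ for all }\nu,\lambda\},$$
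$$B(x)=\{b\in\mathbb R:\ (\pi(x),\mu(x)+b\mathbf 1)\in K(x)\}.$$
The set $K(x)$ collects the possible mean effects of exposure on the treatment and outcome paths. The scalar $b$ is the effect of anticipation on the mean outcome in the base period.

**Proposition 3 (Panel data).** *In each model, a panel law is compatible if and only if, for every $e$ and almost every $x$,*
$$\pi_s(x)=0\ \text{ for all }s<e\qquad\text{and}\qquad B(x)\ne\emptyset.$$
*In that case $B(x)$ is an interval $[b_-(x),b_+(x)]$, and the identified set of $(LATT(e,t))_{t\ge e}$ is*
$$\big\{(\tau_{e,t}+b/\bar\pi_t)_{t\ge e}:\ \bar b_-\le b\le\bar b_+\big\}.\tag{1}$$
*The joint identified set is the product of these sets over cohorts.*

Proof in Appendix A.1.

Under Assumption 5, the pre-exposure coordinates of $K(x)$ vanish, so $B(x)\subseteq\{0\}$ and $LATT(e,t)=\tau_{e,t}$. Compatibility then means that, for every cohort and almost every $x$, the following quantity is zero:
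$$\Delta(x):=\operatorname{dist}\big((\pi(x),\mu(x)),K(x)\big)=\max_{\|\nu\|_1+\|\lambda\|_1\le1}\{\nu\cdot\pi(x)+\lambda\cdot\mu(x)-\mathbb E_xV_{\nu,\lambda}\}.\tag{2}$$
We call $\Delta(x)$ the *size of the violation*. If every assumption except parallel trends holds, then some DiD contrast misses the true effect of exposure by at least $\Delta(x)$.

**Remark 2 (Optimal stopping).** Let $F(z)=\max_{0\le u\le T}\sum_{t\le u}z_t$. Under Assumptions 5 and 6,
$$V_{\nu,\lambda}=(1-D_{e-1})\,F\big((D_tc_t)_t\big).\tag{3}$$
A unit is a complier from its adoption date until the date at which it would have adopted anyway. The maximum chooses the latter date with knowledge of the whole outcome path.

#### 2.5.2 Repeated cross-sections

Suppress $x$. Let $\underline M_t^d(w)$ and $\overline M_t^d(w)$ be the minimum and maximum of $\mathbb E_x[Y_t\mathbf 1_A]$ over events $A\subseteq\{D_t=d\}$ of probability $w$. For $s<e$, put
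$$r_s=\begin{cases}0&\text{under Assumption 5},\\ \min(q_s,\ q_e-q_s)&\text{under Assumption 6 without Assumption 5},\\ \min(q_s,\ 1-q_s)&\text{under neither}.\end{cases}$$
Define the intervals
$$I_s=\big[\underline M^0_s(r_s)+\underline M^1_s(r_s)-2r_s,\ \ \overline M^0_s(r_s)+\overline M^1_s(r_s)\big],\quad s<e,$$
$$I_t=\big[\underline M^1_t(\pi_t)-\pi_t,\ \ \overline M^1_t(\pi_t)\big],\quad t\ge e,$$
and let $B^{rc}(x)=\bigcap_{t=1}^T(I_t-\mu_t)$.

**Proposition 4 (Repeated cross-sections).** *Under Assumption 6, suppose that $\mathbb E[D_t\mid X,E]$ is nondecreasing in $t$, as it must be. In each model, repeated cross-sections are compatible if and only if, for every $e$ and almost every $x$,*
$$\pi_s=0\ \ (s<e),\qquad 0\le\pi_t\le q_t\ \ (t\ge e),\qquad B^{rc}(x)\neq\emptyset.$$
*The identified set is (1) with $B^{rc}$ in place of $B$. Without Assumption 6, panel data have the same testable implications and the same identified set.*

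Proof in Appendix A.3.

**Remark 3.** If $D_1=0$, then $I_1=\{0\}$. The $LATT$ is then identified under Assumptions 1–4 by taking period 1, rather than $e-1$, as the base period. If never-exposed units are also never treated, Assumptions 3 and 4 force $D_s=D'_s=0$ before exposure. RP's Bloom-type setting is therefore unaffected by Proposition 1.

With binary outcomes and Assumption 5, Proposition 4 requires zero pre-trends and five inequalities per exposed period:
$$\pi_t\le q_t,\qquad|\mu_t|\le\pi_t,\qquad-P_x(D_t=1,Y_t=0)\le\mu_t\le P_x(D_t=1,Y_t=1).$$
A panel with absorbing treatment admits no such short list. Write $H=T-e+1$.

**Proposition 5 (Number of inequalities).** *Impose Assumptions 1–6, with no covariates, one exposed cohort and binary observed outcomes. Any system of linear inequalities in the two cohorts' path probabilities that characterizes compatibility has at least $2^{(1-o(1))H^2}$ members as $H\to\infty$.*

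Proof in Appendix A.4.

### 2.6 Between panel data and repeated cross-sections

In a *$k$-wave design*, we observe each unit's $(X,E)$ and its treatment and outcome in $k$ periods, chosen independently of the unit. Write $P\sim_kQ$ if two panel laws give the same law to $(X,E,(D_t,Y_t)_{t\in S})$ whenever $|S|\le k$.

No $k$-wave design distinguishes such laws. If every set of $k$ periods has positive probability, the design identifies exactly the equivalence class. Repeated cross-sections are the case $k=1$, and a panel is the case $k=T$.

The next two propositions are the main result.

**Proposition 6 (Upper bound).** *There is a universal constant $C$ such that the following holds for all $T$ and $k\ge2$. Impose Assumption 6 and let $P\sim_kQ$. For almost every $x$, the Hausdorff distance between $K_P(x)$ and $K_Q(x)$ is at most $C/k$. Moreover:*

*(a) With Assumption 5, if $Q$ is compatible, then $\Delta_P(x)\le C/k$ almost everywhere.*

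*(b) Without Assumption 5, let $P$ and $Q$ be compatible. Suppose that $P$ has margin $\eta>0$: for almost every $x$ there is $b_0$ such that $(\pi,\mu+b_0\mathbf 1+v)\in K_P(x)$ whenever $\|v\|_\infty\le\eta$. Then every value of $LATT(e,t)$ in the identified set of $Q$ is within $8C/(\eta\bar\pi_tk)$ of the identified set of $P$.*

Proof in Appendix A.5.

**Proposition 7 (Lower bound).** *Impose Assumption 6 and let $k\ge2$. The following examples have no covariates and one exposed cohort.*

*(a) With Assumption 5 and $H\ge2k$, there are laws $P\sim_kQ$, with binary outcomes and $\pi_t=1/2$ for $t\ge e$, such that $Q$ is compatible and $\Delta_P\ge1/(60k)$.*

*(b) Without Assumption 5 and with $e-1\ge2k$, there are compatible laws $P\sim_kQ$, with margin $1/6$ and $\pi_t=2/3$ for $t\ge e$, whose sharp upper bounds on each $LATT(e,t)$ differ by at least $1/(24k)$.*

Proof in Appendix A.6.

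**Remark 4 (Consecutive waves).** The upper bound fails if only consecutive periods are sampled. Take the example in (a) for two waves and repeat each period $k$ times. A window of $k$ consecutive periods meets at most two of the original periods. Such a rotating panel therefore misses a violation of size $1/120$, however large $k$ is.

## 3 Estimation and inference

Despite Proposition 5, all the inequalities can be tested at once. Impose Assumption 5, with or without Assumption 6. Suppose that there are no covariates and that we observe independent i.i.d. panel samples of $n$ units from cohort $e$ and $n$ never-exposed units.

Let $\hat\Delta$ be (2) evaluated at the empirical laws. It is the value of a linear program with $O(nT)$ variables. Choose $a_{it}\in[0,D_{it}]$, the probability that $D'_{it}=1$, equal to $D_{it}$ before exposure and nondecreasing in $t$ under Assumption 6. The empirical set $K$ then consists of the points with
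$$u_t=\frac1n\sum_i(D_{it}-a_{it}),\qquad 0\le\frac1n\sum_i(D_{it}-a_{it})Y_{it}-v_t\le u_t.$$

**Proposition 8 (Specification test).** *In this setting, let $\alpha\in(0,1)$ and $\gamma_n=2\sqrt{\log(4T/\alpha)/n}$.*

*(a) The test that rejects when $\hat\Delta>\gamma_n$ has level $\alpha$. Its power is at least $1-\alpha$ whenever $\Delta\ge3\gamma_n$.*

*(b) If $\log H\le2n$, every level-$\alpha$ test has power at most $\alpha+H^{-1/4}$ at some law with $\Delta\ge\sqrt{\log H/(8n)}$.*

Proof in Appendix A.7.

The separation rate $\sqrt{\log T/n}$ is thus optimal in this range when $T$ is large and a fixed fraction of the periods follow exposure.

## 4 Conclusion

For the doubly robust IDiD estimand to equal the $LATT$ in general, anticipation must be absent unit by unit in the base period. Under the mean restriction alone, the data identify the segment (1). Repeated cross-sections give the same bounds and testable implications as a panel unless treatment is assumed to be absorbing. In that case, $k$ freely placed waves recover the panel's restrictions up to an error of exact order $1/k$.

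The $k$-wave results concern population laws, and the constant $C$ from our proof is large. We have not determined the sample size that a $k$-wave design needs to approach its limit. Designs without a never-exposed cohort, and tests with continuous covariates, are also not covered.

## A Proofs

### A.1 Panel data case

A *completion* of $P_x$ is a law of $(D,Y,D',Y')$ with the observed marginal for $(D,Y)$, such that $D'\in\mathcal A(D)$, $Y'\in[0,1]^T$, and $Y'_t=Y_t$ whenever $D'_t=D_t$. Its *mean effect* is $\mathbb E(D-D',Y-Y')$.

**Lemma 1.** *$K(x)$ is the set of mean effects of completions.*

*Proof.* Completions form a convex, weakly compact set, so their mean effects form a convex compact set. To find its support function, maximize $\nu\cdot(D-D')+\lambda\cdot(Y-Y')$ pointwise. A period with $D'_t=D_t$ contributes zero. Otherwise $D_t-D'_t=2D_t-1$, and the best choice of $Y'_t$ contributes $c_t$. The support function is therefore $\mathbb E_xV_{\nu,\lambda}$. ∎

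The second equality in (2) is the dual formula for the distance to a convex set.

**Proof of Proposition 3.** A structure in the model induces a completion. Put $b(x)=\mathbb E_x[Y_{e-1}-Y'_{e-1}]$. Summing Assumption 4 between $e-1$ and $t$, and using Assumption 3 at $e-1$, gives
$$\mathbb E_x[D_t-D'_t]=\pi_t(x),\qquad\mathbb E_x[Y_t-Y'_t]=\mu_t(x)+b(x)\qquad\text{for all }t.\tag{4}$$
Hence $b(x)\in B(x)$, and Assumption 3 gives $\pi_s=0$ for $s<e$. For $t\ge e$, the difference $D_t-D'_t$ is the complier indicator, and $Y_t-Y'_t=(Y_t(1)-Y_t(0))(D_t-D'_t)$. Thus
$$LATT(e,t)=(\bar\mu_t+\bar b)/\bar\pi_t.\tag{5}$$

Conversely, each nonempty $B(x)$ is a compact interval. It lies in $[-1,1]$ because $\mu_{e-1}=0$. A Borel set with compact sections has a Borel projection and a Borel selection (Kechris, 1995, Theorem 18.18). So $b_\pm$ are measurable. For the same reason, given any measurable $b(x)\in B(x)$, we can choose completions satisfying (4) measurably in $x$.

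In cohort $e$, set $D(e)=D$, $D(g)=D'$ for $g\ne e$, $Y_t(D_t)=Y_t$ and $Y_t(1-D_t)=Y'_t$. For never-exposed units, set all potential variables equal to the observed ones. The definition of $\mathcal A$ gives Assumption 2, and Assumptions 5 and 6 where imposed. Equation (4) and $\pi_s=0$ give Assumptions 3 and 4.

Cohorts are constructed separately, and convex combinations of $b_-$ and $b_+$ give every point of (1). ∎

### A.2 Failure of point identification

**Proof of Proposition 1.** For never-exposed units, set all potential variables equal to the observed ones. In cohort $e$, set $D(e)=D$, $Y_t(D_t)=\zeta$, and $D(g)=D'$ for $g\ne e$, where $D'_s=1-\xi$ for $s<e$. Complete the definition in one of two ways:

1. $D'_t=1-\zeta$ for $t\ge e$, and $Y_t(1-D_t)=0$ for all $t$;
2. $D'_t=\zeta$ for $t\ge e$, and $Y_t(1-D_t)=1$ for all $t$.

In both structures, $D'_t$ has mean $1/2$ in every period and cohort. In exposed cohorts, $Y'_t$ is identically 0 in the first structure and identically 1 in the second. So Assumptions 1–4 hold.

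The compliers are the units with $\zeta=1$ in the first structure, with effect $1$, and those with $\zeta=0$ in the second, with effect $-1$. Mixing the structures with weights $(1\pm\theta)/2$ gives $\theta$. The risk bound follows from $|a-1|+|a+1|\ge2$. ∎

**Proof of Proposition 2.** By (4), $|\mu_s(x)+b(x)|\le\kappa_s(x)$ for every $s$. Taking $s=e-1$ and using (5) gives the upper bound in (a). It is attained by setting $Y_{e-1}(1-D'_{e-1})=1$ and all other potential outcomes to zero, so that $Y'\equiv0$.

For (b), let $s(x)$ minimize $\kappa_s(x)$. By the same inequality, the estimand $\mathbb E[\mu_t(X)-\mu_{s(X)}(X)\mid E=e]/\bar\pi_t$ has error at most $\bar\kappa/\bar\pi_t$.

For the lower bound, set all potential outcomes to $1/2$, except that in cohort $e$, on $\{D_s\ne D'_s\}$,
$$Y_s(D'_s)=\frac12\mp\frac{\kappa(X)}{2\kappa_s(X)}.$$
Then $\mathbb E_xY'_s=(1\mp\kappa(x))/2$ for all $s$, so parallel trends holds. Both signs give the same data, and $LATT(e,t)=\pm\bar\kappa/(2\bar\pi_t)$. ∎

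### A.3 Repeated cross-sections case

**Proof of Proposition 4.** *Necessity.* For $t\ge e$, the event $A=\{D_t\ne D'_t\}$ lies in $\{D_t=1\}$ and has probability $\pi_t$. Also,
$$(Y_t-1)\mathbf 1_A\le Y_t-Y'_t\le Y_t\mathbf 1_A.$$
With (4), this gives $0\le\pi_t\le q_t$ and $\mu_t+b\in I_t$.

For $s<e$, the events $\{D_s>D'_s\}$ and $\{D_s<D'_s\}$ have a common probability $w\le\min(q_s,1-q_s)$. Under Assumption 5, $w=0$. Under Assumption 6, both $\{D_s=1\}$ and $\{D'_s=1\}$ lie in $\{D_e=1\}$, so $q_s+w\le q_e$. Hence $w\le r_s$ in every model. Since $\overline M^d_s(w)$ is nondecreasing and $\underline M^d_s(w)-w$ is nonincreasing in $w$, the same pointwise bounds give $\mu_s+b\in I_s$.

*Sufficiency.* Fix $b\in B^{rc}(x)$. In each period, extremal events with $Y'_t=0$ or $Y'_t=1$ attain the endpoints of $I_t$. Mixing them gives a law of $(D_t,Y_t,D'_t,Y'_t)$ that satisfies (4). In this law,
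$$P(D_s>D'_s)=P(D_s<D'_s)=r_s\ \ (s<e),\qquad D'_t\le D_t\ \ (t\ge e).$$

Without Assumption 6, take any panel law with the given marginals. Draw $(D'_t,Y'_t)$ given $(D_t,Y_t)$ from these laws, independently over $t$. This is a completion, so $B(x)=B^{rc}(x)$ for every such panel law.

With Assumption 6, put $q'_t=q_t-\pi_t$. This sequence is nondecreasing, since its increments are those of the never-exposed cohort. Let $U$ be uniform on $[0,1]$. Under Assumption 5, put $U'=U$. Otherwise, put $U'=q_e-U$ if $U\le q_e$ and $U'=U$ if $U>q_e$. Set
$$D_t=\mathbf 1\{U\le q_t\},\qquad D'_t=\mathbf 1\{U'\le q'_t\}.$$
Both paths are nondecreasing. For $s<e$, each direction of disagreement has probability $r_s$. For $t\ge e$, we have $\{U'\le q'_t\}\subseteq\{U'\le q_t\}=\{U\le q_t\}$. So $(D_t,D'_t)$ has the required law in every period.

Draw $(Y_t,Y'_t)$ given $(D_t,D'_t)$, independently over $t$. Construct the never-exposed cohort from a single uniform variable in the same way. Proposition 3 applies to the resulting panel law. ∎

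### A.4 Number of inequalities

**Proof of Proposition 5.** We construct many incompatible laws whose pairwise midpoints are compatible. No valid linear inequality can exclude two of them. This is the hiding set argument of Kaibel and Weltge (2015).

Take $\lambda\in(0,\infty)^H$ with $\lambda\cdot(y-\mathbf 1/2)\ne0$ on $\{0,1\}^H$, and let $A=\{y:\lambda\cdot(y-\mathbf 1/2)<0\}$. The set $A$ is closed downwards and contains exactly one of $y$ and $\mathbf 1-y$ for each $y$. Put $\epsilon=2^{-H}$ and define a law as follows.

- Cohort $e$ has $D_t=\mathbf 1\{t\ge e\}$ and zero outcomes before $e$. Its later outcomes are uniform on $A$, with means $p_t\le1/2$.
- A fraction $1-\epsilon$ of never-exposed units adopts at $e$, and the rest never adopt. Outcomes in this cohort are Bernoulli, with mean $1/2$ before $e$ and $1/2+p_t-\epsilon/2$ from $e$ on.

Then $\pi_t=\epsilon$ and $\mu_t=\epsilon/2$ for $t\ge e$.

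Suppose this law were compatible. The path $D'$ is nondecreasing and has constant mean from $e$ on, so the complier indicator $J$ does not depend on $t$. By (4), $\mathbb E[J(Y_t-1/2)]\ge0$ for every $t\ge e$. Weighting by $\lambda_t$ and summing contradicts the definition of $A$.

For two distinct sets $A,A'$, choose $y\in A\setminus A'$, so that $\mathbf 1-y\in A'$. The midpoint law gives each of these paths probability at least $\epsilon$. Make mass $\epsilon/2$ of each into compliers with $Y'=0$. This completion has mean effect $(\pi,\mu)$, so the midpoint is compatible.

Finally, allow arbitrary signs in $\lambda$ and fix the last coordinate of $y$. This produces every threshold function of $H-1$ binary variables, and there are $2^{(1-o(1))H^2}$ of these (Zuev, 1989). Restricting to positive $\lambda$ loses a factor of at most $2^H$. ∎

### A.5 Upper bound for $k$ waves

**Proof of Proposition 6.** Fix $x$ and let $\|\nu\|_1+\|\lambda\|_1\le1$. Then $|c_t|\le w_t:=|\nu_t|+|\lambda_t|$. A nondecreasing path $d'_t=\mathbf 1\{t>u\}$ earns
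$$\sum_{t\le u}D_tc_t+\sum_{t>u}(1-D_t)c_t.$$

With Assumption 5, only $d'=D$ is allowed if $D_{e-1}=1$. If $D_{e-1}=0$, exactly the nondecreasing paths $d'\le D$ are allowed. This proves (3).

Without Assumption 5, exactly the nondecreasing paths $d'\le D$ are allowed if $D_e=0$, and all nondecreasing paths are allowed if $D_e=1$. Hence
$$V_{\nu,\lambda}=(1-D_e)F\big((D_tc_t)_t\big)+D_e\Big[\sum_t(1-D_t)c_t+F\big(((2D_t-1)c_t)_t\big)\Big].$$

In either formula, replace $F$ by the polynomial of degree $k-1$ from Lemma 2 in Appendix B. The error is at most $C_0/(k-1)\le2C_0/k$. Each term of the resulting expression involves at most $k$ periods, so it has the same conditional expectation under $P$ and $Q$.

The support functions of $K_P$ and $K_Q$ thus differ by at most $\epsilon:=4C_0/k$ on the unit $\ell_1$ ball. This is the Hausdorff bound with $C=4C_0$. Since $P$ and $Q$ share $(\pi,\mu)$, part (a) follows.

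For (b), let $b\in B_Q(x)$. Some completion $(\tilde D',\tilde Y')$ of $P_x$ has mean effect within $\epsilon$ of $(\pi,\mu+b\mathbf 1)$. We first correct its treatment means. Put $q'_t=q_t-\pi_t$ and $\tilde A_t=\{\tilde D'_t=1\}$, so that $|P_x(\tilde A_t)-q'_t|\le\epsilon$. Compatibility implies that $q'$ is nondecreasing and that $0\le q'_t\le q_{\max(t,e)}$.

Start from $A_0=\emptyset$. Enlarge $A_{t-1}$ to an event $A_t\subseteq\{D_{\max(t,e)}=1\}$ of probability $q'_t$, using points of $\tilde A_t$ first. At each step, either $A_t\supseteq\tilde A_t$ or $A_t\setminus\tilde A_t\subseteq A_{t-1}\setminus\tilde A_{t-1}$. By induction, $P_x(A_t\setminus\tilde A_t)\le\epsilon$, and hence $P_x(A_t\triangle\tilde A_t)\le3\epsilon$.

Set $D'_t=\mathbf 1_{A_t}$. Keep $Y'_t=\tilde Y'_t$ where $D'_t=\tilde D'_t$, and put $Y'_t=Y_t$ elsewhere. This is a completion with mean effect $(\pi,\mu+b\mathbf 1+v)$, where $\|v\|_\infty\le4\epsilon$.

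By the margin condition, $K_P$ also contains $(\pi,\mu+b_0\mathbf 1-\eta v/(4\epsilon))$. Mixing in this point with weight $\omega=4\epsilon/(4\epsilon+\eta)$ cancels $v$. Thus $(1-\omega)b+\omega b_0\in B_P(x)$, and this number is within $2\omega\le8\epsilon/\eta$ of $b$. Now average over $x$ and use (1). ∎

### A.6 Lower bound for $k$ waves

**Proof of Proposition 7.** *Two indistinguishable outcome paths.* Let $m=\lfloor k/2\rfloor$ and $h=4m\le2k$. The polynomial
$$\Omega(a)=(a^2-1)\prod_{j=-m}^m(a-2j)$$
has $2m+3$ simple roots. On these roots, define $\psi(a)=-\Omega'(0)/\Omega'(a)$. The function $\psi$ is even. By Lagrange interpolation, $\sum_a\psi(a)p(a)=0$ for every polynomial $p$ of degree at most $2m+1$, and $2m+1\ge k$. Direct calculation gives
$$\psi(2j)=\frac{(-1)^j\rho_j}{4j^2-1},\qquad\rho_j=\frac{(m!)^2}{(m+j)!\,(m-j)!},$$
where $1=\rho_0\ge\rho_1\ge\cdots$.

The alternating sum $\sum_{j\ge1}\psi(2j)$ is negative, $\psi(0)=-1$, and $\sum_a\psi(a)=0$. So $\psi(\pm1)>0$. The positive and negative parts of $\psi$ have equal mass, which is at most $1+2\sum_{j\ge1}(4j^2-1)^{-1}=2$. Also,
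$$\sum_a\psi(a)|a|=\sum_a\psi(a)(|a|-1)=1+2\sum_{j=1}^m\frac{(-1)^j\rho_j}{2j+1}\ge\frac13.$$
Normalizing the two parts gives symmetric laws with the same first $k$ moments and with $\mathbb E_+|a|-\mathbb E_-|a|\ge1/6$.

Given $a$, let $W\in\{0,1\}^h$ be uniform among vectors with $2m+a$ ones. The probability of a pattern on at most $k$ coordinates is a polynomial in $a$ of degree at most $k$. The two laws of $W$ therefore have the same $k$-wise marginals.

Let $\bar W$ be the average of the coordinates, and put $\sigma_\pm=1/4+\mathbb E_\pm(\bar W-1/2)^+$. Then $\sigma_\pm\in[1/4,1/2]$, and
$$\sigma_+-\sigma_-=\frac{\mathbb E_+|a|-\mathbb E_-|a|}{2h}\ge\frac1{24k}.$$
Any indicator $J$ with mean at most $1/2$ satisfies $\mathbb E_\pm[J\bar W]\le\sigma_\pm$. Let $J^*$ indicate $\bar W>1/2$, with ties decided by a fair coin. By symmetry and exchangeability, $\mathbb E_\pm J^*=1/2$ and $\mathbb E_\pm[J^*W_i]=\sigma_\pm$ for every $i$.

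Below, $Q$ uses the law $+$ and $P$ uses the law $-$. Where more than $h$ periods must be filled, we repeat $W_h$.

*Part (a).* All treatments and outcomes are zero before $e$. Cohort $e$ adopts at $e$ and then has outcomes $W$. Half of the never-exposed cohort adopts at $e$, the rest never adopt, and its outcomes from $e$ on are Bernoulli with mean $1/2-\sigma_+$. Thus $\pi_t=1/2$ and $\mu_t=\sigma_+$ for $t\ge e$.

Taking the units with $J^*=1$ as compliers, with $Y'=0$, shows that $Q$ is compatible.

For $P$, take $\lambda_t=1/h$ for $e\le t<e+h$, $\nu_e=-1$ and $\nu_{e+h-1}=1/2$, with all other entries zero. By (3), $V_{\nu,\lambda}=(\bar W-1/2)^+$, so
$$\nu\cdot\pi+\lambda\cdot\mu-\mathbb E_-V_{\nu,\lambda}=\sigma_+-\sigma_-.$$
Dividing by $\|\nu\|_1+\|\lambda\|_1=5/2$ gives $\Delta_P\ge1/(60k)$.

*Part (b).* One third of cohort $e$ is always treated and has zero outcomes before $e$. The other two thirds, the late adopters, adopt at $e$ and have outcomes $W$ before $e$. Never-exposed units are untreated and have outcome $1/3$ before $e$. All outcomes equal $1/2$ from $e$ on. Then $\mu=0$, and $\pi_t=2/3$ for $t\ge e$.

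In any completion satisfying (4), $D'$ is nondecreasing with mean $1/3$ throughout. It is therefore the constant indicator of an event $A$ of probability $1/3$. This event contains at most half of the late adopters. Averaging $b\le\mathbb E[Y_s\mathbf 1\{D_s\ne D'_s\}]$ over the first $h$ periods gives $b\le2\sigma_\pm/3$.

Now let $A$ consist of the late adopters with $J^*=1$. By choosing $Y'$, we can give the mean outcome effect any value in $[2\sigma_\pm/3-2/3,\ 2\sigma_\pm/3]$ before $e$ and any value in $[-1/3,1/3]$ afterwards, separately in each period.

So $b=2\sigma_\pm/3$ is attained, and the margin condition holds with $b_0=0$ and $\eta=1/6$. By (1), the sharp upper bound on $LATT(e,t)$ is $\sigma_\pm$. ∎

### A.7 The specification test

**Proof of Proposition 8.** (a) Under the model, the cohort-$e$ sample mean of $(D-D',Y-Y')$ belongs to the empirical set $K$. Subtract it from $(\hat\pi,\hat\mu)$. Each of the $2T$ coordinates has mean zero and is a difference of two independent averages of variables in $[-1,1]$. Hoeffding's inequality gives
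$$P(\hat\Delta>\gamma_n)\le4T\exp(-n\gamma_n^2/4)=\alpha.$$

For power, fix a maximizer in (2). Its empirical objective is at most $\hat\Delta$ and has mean $\Delta$. Since $0\le V_{\nu,\lambda}\le1$, the summands have range at most 3 in cohort $e$ and at most 2 among controls. Thus $P(\hat\Delta\le\Delta-2\gamma_n)\le\exp(-8n\gamma_n^2/13)\le\alpha$.

(b) Let cohort $e$ have $D_t=\mathbf 1\{t\ge e\}$ and $Y\equiv0$. Let controls be untreated, with independent fair coins as outcomes. This law is compatible.

For each $j\ge e$, form an alternative by lowering the control mean in period $j$ by $\epsilon=\sqrt{\log H/(8n)}\le1/2$. Then $\mu_j=\epsilon$, while all outcome coordinates of $K$ are nonpositive. Hence $\Delta\ge\epsilon$.

The uniform mixture of the $H$ alternative sample laws has $\chi^2$ divergence
$$\frac{(1+4\epsilon^2)^n-1}{H}\le H^{-1/2}$$
from the null. Its total variation distance from the null is at most $H^{-1/4}$, which bounds the average power in excess of $\alpha$. ∎

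## B Polynomial approximation of the maximal partial sum

**Lemma 2.** *There is a universal $C_0$ with the following property. For all $T$, all $w_t\ge0$ with $\sum_tw_t\le1$, and all integers $d\ge1$, some polynomial of total degree at most $d$ is within $C_0/d$ of $F(z)=\max_{0\le u\le T}\sum_{t\le u}z_t$ on the box $\prod_t[-w_t,w_t]$.*

*Proof.* A *procedure of degree $d$* is a random variable with finitely many fixed values whose probabilities, for $z$ in the box, are polynomials of degree at most $d$. Procedures can be run in sequence with fresh randomness, each chosen from the earlier outputs. Probabilities then multiply, so degrees add.

A *$(\theta,\epsilon)$-test* for a function $f$ is a binary procedure that accepts with probability at least $2/3$ when $f(z)\ge\theta+\epsilon$, and at most $1/3$ when $f(z)\le\theta-\epsilon$. Any polynomial with values in $[0,1]$ on the box can serve as an acceptance probability.

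**Step 1: from tests to estimates.** Suppose that $|f|\le w$ and that $f$ has $(\theta,\epsilon)$-tests of degree at most $Aw/\epsilon$ for all $\theta$ and $\epsilon>0$. We claim that, for every $\epsilon>0$, some procedure $\hat f$ of degree at most $2500Aw/\epsilon$ satisfies $\mathbb E|\hat f-f(z)|\le\epsilon$ on the box.

Put $\ell_i=2w(3/4)^i$, and let $L\ge0$ be the least integer with $3\ell_L\le\epsilon$. Start from the interval $[-w,w]$. At step $i=0,\dots,L-1$, test at the midpoint of the current interval with gap $\ell_i/4$, taking the majority of $13(L-i)$ repetitions. Keep the upper three quarters of the interval on acceptance and the lower three quarters otherwise. Output the midpoint of the final interval.

By Hoeffding's inequality, the interval first loses $f(z)$ at step $i$ with probability at most $e^{-13(L-i)/18}\le2^{-(L-i)}$. The expected error is therefore at most
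$$\ell_L+\sum_{i<L}2^{-(L-i)}\ell_i\le3\ell_L\le\epsilon.$$
If $L=0$, the degree is zero. Otherwise $\ell_L>\epsilon/4$, and the degree is at most
$$\sum_{i<L}13(L-i)\frac{4Aw}{\ell_i}\le\frac{52Aw}{\ell_L}\sum_{j\ge1}j(3/4)^j\le\frac{2500Aw}\epsilon.$$

**Step 2: linear functions.** Jackson's theorem states that a $\Lambda$-Lipschitz function on $[-1,1]$ is within $2\Lambda/(d+1)$ of a polynomial of degree $d$ (Cheney, 1966, Chapter 4). Let $f$ be linear with $|f|\le w$. Apply the theorem, in the variable $f/w$, to the ramp that rises from $1/6$ to $5/6$ as $f$ goes from $\theta-\epsilon$ to $\theta+\epsilon$.

Here $\Lambda=w/(3\epsilon)$, so degree $\lfloor4w/\epsilon\rfloor$ gives error at most $1/6$ and hence a $(\theta,\epsilon)$-test. By Step 1 and Markov's inequality, there is a universal $C_1$ such that a procedure of degree at most $C_1w/\epsilon$ estimates $f$ within $\epsilon/2$ with probability at least $11/12$.

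**Step 3: a polynomial for OR.** Let $N$ be a perfect square and put $p=3\sqrt N$. Define $R$ on $[0,N]$ by
$$R(N\sin^2\phi)=1-\frac{\sin^2p\phi}{p^2\sin^2\phi}=\frac2{p^2}\sum_{|j|<p}(p-|j|)\sin^2j\phi.$$
The second expression shows that $R$ is a nonnegative polynomial of degree less than $p$. Since $|\sin j\phi|\le|j|\,|\sin\phi|$, it also gives $R(y)\le18y$. The first expression gives $1-1/(9y)\le R(y)\le1$. Hence $R\le1/3$ on $[0,1/54]$ and $R\ge2/3$ on $[1/2,N]$.

**Step 4: recursion.** Let $Z(v)$ interpolate linearly between the values $Z(w_1+\dots+w_u)=z_1+\dots+z_u$, with $Z(0)=0$. It is linear in $z$ and 1-Lipschitz in $v$, and $F=\max_vZ(v)$. For an interval $I$ with left endpoint $a$, put
$$F_I=\max_{v\in I}Z(v)-Z(a)\in[0,|I|].$$

Fix a perfect square $N\ge4$ so large that $r:=\lceil41\log(54N)\rceil\le\sqrt N/12$, and put $A=6r\sqrt N\,C_1$. We show that every $F_I$ has $(\theta,\epsilon)$-tests of degree at most $A|I|/\epsilon$. The proof is by induction on the least integer $j\ge0$ with $|I|/\epsilon\le2^j$.

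If $|I|\le\epsilon$, at most one of the two cases in the definition of a test can occur on the box, so a constant test works.

Otherwise, split $I$ into $N$ equal intervals $I_i$ with left endpoints $a_i$. Then
$$F_I=\max_{i\le N}(f_i+F_{I_i}),\qquad f_i=Z(a_i)-Z(a).$$
For each $i$, obtain an estimate $\hat f_i$ from Step 2, and then run a $(\theta-\hat f_i,\epsilon/2)$-test for $F_{I_i}$. This test exists by induction, because its ratio of length to gap is $(2/N)|I|/\epsilon$. The combined procedure has degree at most $(C_1+2A/N)|I|/\epsilon$. It decides correctly with probability at least $(11/12)(2/3)=11/18$ whenever $|f_i+F_{I_i}-\theta|\ge\epsilon$.

Taking the majority of $r$ repetitions reduces the error probability to $e^{-2r/81}\le1/(54N)$. Let $g_i(z)\in[0,1]$ be the resulting acceptance probability.

- If $F_I\le\theta-\epsilon$, then $\sum_ig_i\le1/54$.
- If $F_I\ge\theta+\epsilon$, then $\sum_ig_i\ge1/2$.

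By Step 3, $R(\sum_ig_i)$ is the acceptance probability of a $(\theta,\epsilon)$-test for $F_I$. Its degree is at most
$$3\sqrt N\,r\Big(C_1+\frac{2A}N\Big)\frac{|I|}\epsilon\le\Big(\frac A2+\frac A2\Big)\frac{|I|}\epsilon.$$
This closes the induction.

**Step 5: conclusion.** By Step 4, $F$ has tests of degree at most $A/\epsilon$. Apply Step 1 with $w=1$ and $\epsilon=2500A/d$. The expectation $\mathbb E\hat F$ is a polynomial of degree at most $d$ that is within $\epsilon$ of $F$ on the box. The lemma holds with $C_0=2500A$. ∎
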